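\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\gap}{\textsf{GAP}}
\newcommand{\ggap}{\textsf{Group GAP}}

\title{Generalized Assignment with Group Constraints:\\
A Short Proof of the $\frac16$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \ggap, items with bin-dependent profits are packed into $m$ unit bins, and
an item earns its profit only if its whole group is packed. Kulik, Sarpatwar,
Schieber and Shachnai (ESA 2019) proved that the problem has a polynomial time
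$\frac16$-approximation when no group has total size above $\frac m2$.

We give a short, self-contained proof of their theorem. The main step is to
collect a third of the optimum of a monotone submodular knapsack problem with
half of the capacity. We show that the greedy algorithm, started from every
feasible set of at most two elements, does so. The analysis adds two linear
inequalities, and needs no exponential bounds, calculus or numerical estimates.
We also replace the final repacking phase by a two-case induction in which no
item is evicted.
\end{abstract}

\section{Introduction}

Many resource allocation tasks consist of requests that are worthless unless
they are served in full. \ggap\ adds this feature to the \emph{generalized
assignment problem} (\gap). The input has a set $M=\{1,\dots,m\}$ of bins of
capacity $1$ and a set $I$ of $n$ items. Item $i$ has size $s_i>0$ and is worth
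$p_{i,j}\ge0$ in bin $j$; all these numbers are rational. The input also
specifies a partition $\cG$ of $I$ into nonempty \emph{groups}. Write
$s(S)=\sum_{i\in S}s_i$. An \emph{assignment} is a tuple $U=(U_1,\dots,U_m)$ of
disjoint sets of items. It is \emph{feasible} if the \emph{load} $s(U_j)$ of
every bin is at most $1$. An item $i\in U_j$ earns $p_{i,j}$ if all items of its
group are assigned, not necessarily to the same bin, and otherwise earns
nothing. We want a feasible assignment that earns as much as possible, and we
denote the maximum by $\OPT$.

For example, a group may be a video cut into segments, and the bins may be
servers at different sites. The video can be offered only if every segment is
stored, and the revenue depends on where the segments are kept. This
application and others are described in~\cite{KSSS19}.

\subsection{Prior Work}

With singleton groups the problem is a special case of \gap, for which Shmoys
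and Tardos~\cite{ST93} introduced a rounding method based on bipartite
matching. Chen and Zhang~\cite{CZ16} considered groups whose profits do not
depend on the bins. Their results show that group sizes must be restricted.
Unless $\mathsf P=\mathsf{NP}$, no constant ratio is possible when groups may
have size $\alpha m$ with $\alpha>\frac23$, and no constant ratio above
$\frac12$ is possible for $\alpha=\frac12$. Adany et al.~\cite{AF16} treated a
variant in which a bin takes at most one item of each group. They first choose
groups by submodular maximization and then pack them.

Kulik, Sarpatwar, Schieber and Shachnai~\cite{KSSS19} built on that approach to
obtain the ratio $\frac16$ for \ggap\ with groups of size at most $\frac m2$.
They show that the value of the assignment LP is submodular, and select groups
of total size at most $\frac m2$ with LP value at least $\OPT/3$. They then
round as in~\cite{ST93} and repair the overloaded bins at a loss of a factor
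$2$. We know of no other proof of their theorem.

\subsubsection{Submodular Maximization}

A function $f:2^\Omega\to\mathbb R_{\ge0}$ is \emph{submodular} if
$f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T\subseteq\Omega$, and
\emph{monotone} if adding elements never decreases it. Put
$f_S(e)=f(S\cup\{e\})-f(S)$. We use two immediate consequences of submodularity
and non-negativity:
\begin{equation}\label{eq:basic}
f(S\cup T)\le f(S)+f(T),\qquad
f(S\cup T)\le f(S)+\sum_{e\in T\setminus S}f_S(e).
\end{equation}

For monotone $f$ under a knapsack constraint, Sviridenko~\cite{S04} obtained
the ratio $1-e^{-1}$ by running the greedy algorithm from all triples. Feldman,
Nutov and Shoham~\cite{FNS20} and Kulik, Schwartz and Shachnai~\cite{KSS21}
showed that pairs suffice, and Jiang et al.~\cite{J26} recently gave faster
algorithms. In these results the algorithm has the same capacity as the optimum.
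In the \emph{reserved capacity} problem of~\cite{KSSS19} it has only half as
much.

\subsection{Contribution and Techniques}

We reprove the theorem of~\cite{KSSS19} with the same hypothesis and the same
ratio, by a deterministic algorithm. The outline is theirs, and our
Theorems~\ref{thm:sub}--\ref{thm:main} correspond to their Theorems~1--5. What
is new is the proof of the two steps that carry the difficulty.

\emph{Selecting the groups.} The proof in~\cite{KSSS19} guesses six elements of
the optimum and splits into three cases. It uses an exponential bound for the
greedy algorithm, a second greedy guarantee taken from the literature, and a
four-variable inequality established by calculus and numerical evaluation. We
instead take three sets of at most two elements from among the \emph{largest}
elements of the optimum, discard the least valuable set, and run the greedy
algorithm from each of the other two. The size of the discarded set pays for
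the space that the two runs leave unused. Comparing two runs is an idea
of~\cite{KSSS19}. Deriving a constant lower bound on the greedy density from
the assumption that the algorithm fails is an idea we take from Yaroslavtsev,
Zhou and Avdiukhin~\cite{YZA20}; see also~\cite[Theorem~7]{FNS20}.

\emph{Repairing the bins.} The proof in~\cite{KSSS19} separates big and small
items and applies four kinds of repair step. A counting argument shows that the
last kind is available, and evicted items are reinserted at the end. We keep
their idea of repairing an overloaded bin with one or two light bins, but move
the contents as whole blocks. Two cases then suffice, the second being a
variant of their fourth step. Items are neither classified nor evicted.

The other two steps use known arguments, which we include in full.
Submodularity of assignment values goes back to Shapley~\cite{Sh62}. We prove
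it by the standard device of taking minima and maxima of dual solutions
(cf.\ Topkis~\cite{T78}), in place of the reduction to matchings
in~\cite{KSSS19}. The rounding step is that of~\cite{ST93}. From outside we use
only LP duality, integrality of the bipartite matching polytope, and polynomial
time algorithms for linear programming and weighted bipartite matching.

\section{Approximation Algorithm}

We state four tools and deduce the main theorem from them. A group that
contains an item larger than $1$ can never be packed. We delete all such
groups, and assume from now on that $s_i\le1$ for every $i\in I$.

\subsection{Basic Definitions and Tools}

\subsubsection{The Submodular Relaxation}

For $S\subseteq I$, let $\phi(S)$ be the value of the linear program
\[
\LP(S):\quad \max\Big\{\sum_{i\in S,\,j\in M}p_{i,j}x_{i,j}\ :\
\sum_{j\in M}x_{i,j}\le1\ \ (i\in S),\quad
\sum_{i\in S}s_ix_{i,j}\le1\ \ (j\in M),\quad x\ge0\Big\}.
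\]

\begin{theorem}\label{thm:sub}
The LP value $\phi$ is non-negative, monotone and submodular.
\end{theorem}

The proof is in Section~\ref{sec:sub}. For $\cH\subseteq\cG$, let $I(\cH)$ be
the union of the groups in $\cH$, and put $\psi(\cH)=\phi(I(\cH))$. Since groups
are disjoint, the map $\cH\mapsto I(\cH)$ preserves unions and intersections.
Hence $\psi$ inherits all three properties. We apply to it the following
theorem, proved in Section~\ref{sec:reserved}.

\begin{theorem}[Reserved capacity]\label{thm:reserved}
Let $f:2^\Omega\to\mathbb R_{\ge0}$ be monotone and submodular, and let each
$e\in\Omega$ have a size $0<s_e\le\frac m2$.\footnote{To allow a set $Z$ of
elements of size zero, apply the theorem to $S\mapsto f(S\cup Z)$ on
$\Omega\setminus Z$ and add $Z$ to the output.}
In polynomial time, with $O(|\Omega|^4)$ evaluations of $f$,
Algorithm~\ref{alg:pairs} finds a set $R$ such that $s(R)\le\frac m2$ and
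\[
f(R)\ge\tfrac13\max\{f(O): O\subseteq\Omega,\ s(O)\le m\}.
\]
\end{theorem}

\subsubsection{Solution Types}

We call $U$ an assignment \emph{of $S$} if $\bigcup_jU_j=S$, and we write
$p(U)=\sum_j\sum_{i\in U_j}p_{i,j}$. When $S$ is a union of groups, $p(U)$ is
exactly what $U$ earns. An assignment is \emph{almost feasible} if deleting at
most one item from each bin makes it feasible. The next two theorems lead from
a fractional solution to an almost feasible one, and from there to a feasible
one. They are proved in the Appendix and in Section~\ref{sec:filling},
respectively.

\begin{theorem}[Shmoys--Tardos rounding]\label{thm:round}
Given $S\subseteq I$ with $s(S)\le m$, one can find in polynomial time an almost
feasible assignment $U$ of $S$ with $p(U)\ge\phi(S)$.
\end{theorem}

\begin{theorem}[Filling]\label{thm:filling}
Given an almost feasible assignment $U$ of a set $S$ with $s(S)\le\frac m2$, one
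can find in polynomial time a feasible assignment $U'$ of $S$ with
$p(U')\ge\frac12p(U)$.
\end{theorem}

\subsection{The Algorithm}

\begin{algorithm}[H]
\caption{\ggap}\label{alg:main}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:pairs} on $\psi$, giving each group $G$ the size
$s(G)$. Call the result $\cH$.
\State Compute an almost feasible assignment $U$ of $I(\cH)$ by
Theorem~\ref{thm:round}.
\State Output the assignment $U'$ that Theorem~\ref{thm:filling} produces
from $U$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
If $s(G)\le\frac m2$ for every $G\in\cG$, then Algorithm~\ref{alg:main} runs in
polynomial time and outputs a feasible assignment that earns at least $\OPT/6$.
\end{theorem}

\begin{proof}
Let $\cH^*$ consist of the groups that an optimal assignment packs completely.
Then $s(I(\cH^*))\le m$ and $\psi(\cH^*)\ge\OPT$. Theorem~\ref{thm:reserved}
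gives $s(I(\cH))\le\frac m2$ and $\psi(\cH)\ge\OPT/3$. Thus
Theorems~\ref{thm:round} and~\ref{thm:filling} apply, and $U'$ earns
$p(U')\ge\frac12\psi(\cH)\ge\OPT/6$. Each evaluation of $\psi$ is one linear
program, so the running time is polynomial.
\end{proof}

\section{Submodularity}\label{sec:sub}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Non-negativity and monotonicity are clear. By LP duality,
\[
\phi(S)=\min\Big\{\sum_{i\in S}u_i+\sum_{j\in M}v_j\ :\
u_i+s_iv_j\ge p_{i,j}\ \ (i\in S,\ j\in M),\quad u,v\ge0\Big\}.
\]
Let $(u,v)$ and $(u',v')$ be optimal for $S$ and for $T$. For $S\cap T$, give
bin $j$ the value $\min(v_j,v'_j)$ and item $i$ the value $\max(u_i,u'_i)$. For
$S\cup T$, give bin $j$ the value $\max(v_j,v'_j)$ and item $i$ the value
$\min(u_i,u'_i)$, or whichever of $u_i,u'_i$ is defined if only one is.

In both solutions, the two values in any constraint $(i,j)$ dominate
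$(u_i,v_j)$ or $(u'_i,v'_j)$, so both solutions are feasible. Since
$\min(a,b)+\max(a,b)=a+b$, their costs add up to $\phi(S)+\phi(T)$. Hence
$\phi(S\cap T)+\phi(S\cup T)\le\phi(S)+\phi(T)$.
\end{proof}

\section{Submodular Optimization with Reserved Capacity}\label{sec:reserved}

The \emph{density} of an element $e$ at a set $S$ is $f_S(e)/s_e$. We say that
$e\notin S$ \emph{fits} if $s(S)+s_e\le\frac m2$. Algorithm~\ref{alg:pairs} is
the greedy algorithm with enumeration of pairs~\cite{FNS20,KSS21}, run with
capacity $\frac m2$.

\begin{algorithm}[H]
\caption{Greedy from pairs}\label{alg:pairs}
\begin{algorithmic}[1]
\For{each $B\subseteq\Omega$ with $|B|\le2$ and $s(B)\le\frac m2$}
  \State $S\gets B$
  \While{some element fits}
    \State add to $S$ an element of maximum density among those that fit
  \EndWhile
\EndFor
\State Output a set $R$ of maximum value among the final sets $S$.
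\end{algorithmic}
\end{algorithm}

The analysis chooses its starting sets by the following lemma, which concerns
sizes only.

\begin{lemma}\label{lem:split}
Let $O$ have total size at most $m$ and elements of size at most $\frac m2$.
There are $\delta\ge0$ and a partition of $O$ into possibly empty sets
$B_1,B_2,B_3,Q$ such that every element of $Q$ has size at most $\delta$, and
\[
|B_r|\le2,\qquad 2\delta\le s(B_r)\le\tfrac m2\qquad(r=1,2,3).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reserved}]
There are $O(|\Omega|^2)$ runs, each with $O(|\Omega|^2)$ evaluations, and
$s(R)\le\frac m2$ by construction. Let $s(O)\le m$, put $\tau=f(O)/3$, and
suppose that $f(R)<\tau$. By monotonicity, every set reached in any run then has
value below $\tau$. Partition $O$ by Lemma~\ref{lem:split}, and renumber so that
$B_3$ has the least value among $B_1,B_2,B_3$. Both $B_1$ and $B_2$ start a
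run, so
\[
\Delta=2\tau-f(B_1)-f(B_2)>0 .
\]

Fix $r\in\{1,2\}$ and a set $S\supseteq B_r$ reached in the run from $B_r$.
Monotonicity, \eqref{eq:basic} and $f(B_3)\le f(B_r)$ give
\[
3\tau\le f(S\cup Q)+f(B_{3-r})+f(B_3)
\le f(S)+\sum_{e\in Q\setminus S}f_S(e)+f(B_1)+f(B_2).
\]
As $f(S)<\tau$, we get $\sum_{e\in Q\setminus S}f_S(e)>\Delta$. So
$Q\setminus S$ is nonempty, and one of its elements has density above
$\rho=\Delta/s(Q)$.

If $s(S)\le\frac m2-\delta$, this element fits, so the run continues and adds
an element of density above $\rho$. The run therefore reaches a first set $S_r$
with $s(S_r)>\frac m2-\delta$, possibly $B_r$ itself, and
\[
\tau-f(B_r)>f(S_r)-f(B_r)\ge\rho\,\big(s(S_r)-s(B_r)\big)
>\rho\,\big(\tfrac m2-\delta-s(B_r)\big).
\]
Adding these inequalities for $r=1,2$ and using $2\delta\le s(B_3)$, we obtain
\[
\Delta>\rho\,\big(m-s(B_1)-s(B_2)-s(B_3)\big)\ge\rho\,s(Q)=\Delta,
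\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
If $|O|<6$, pad $O$ with dummy elements of size zero, to be deleted at the end.
Number the elements so that $s_1\ge s_2\ge\cdots$, and let
$\delta=s_6\le\frac m6$. Take $B_2=\{2,4\}$ and $B_3=\{3,5\}$. Then
\[
2\delta\le s(B_3)\le s(B_2)\le\tfrac12(s_1+s_2+s_3+s_4)\le\tfrac m2 .
\]
If $s_1\ge2\delta$, take $B_1=\{1\}$. Otherwise take $B_1=\{1,6\}$, whose size
lies between $2\delta$ and $3\delta\le\frac m2$. The remaining elements have
size at most $\delta$ and form $Q$.
\end{proof}

\begin{remark}
The proof also covers the selection algorithm of~\cite{KSSS19} as it stands. In
the iterations of their Algorithm~2 with $S_e=B$ and $|B|\le2$, that algorithm
follows the greedy rule above for as long as an element of positive density
fits. Our argument uses only such steps.
\end{remark}

\section{Filling Phase}\label{sec:filling}

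To repair an overloaded bin, we pack its contents and those of one or two light
bins in two different ways. Each item keeps its original bin in at least one of
the two packings, so the better one retains half of the profit.

\begin{proof}[Proof of Theorem~\ref{thm:filling}]
We use induction on the number $m$ of bins. If $U$ is feasible, take $U'=U$.
Otherwise let $j$ be a bin of load above $1$. Since $U$ is almost feasible and
no item is larger than $1$, we can split $U_j$ into two sets $A,B$ with
$s(B)\le s(A)\le1$. In particular, $s(A)>\frac12$.

The other $m-1$ bins have total load below $\frac{m-2}2$, so fewer than $m-2$ of
them have load at least $\frac12$. Hence two of them, $k$ and $\ell$, have load
below $\frac12$. Write $C=U_k$ and $D=U_\ell$.

\smallskip\noindent\textbf{Case 1:} $s(B)+s(C)\le1$. Let $K=\{j,k\}$. These bins
have total load above $1$, and we can pack $(j,k)$ as
\[
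(A,\ B\cup C)\qquad\text{or}\qquad(B\cup C,\ A).
\]

\noindent\textbf{Case 2:} $s(B)+s(C)>1$. Let $K=\{j,k,\ell\}$. These bins have
total load at least $s(A)+s(B)+s(C)>\frac32$, and we can pack $(j,k,\ell)$ as
\[
(A,\ C\cup D,\ B)\qquad\text{or}\qquad(B,\ A,\ C\cup D).
\]

In each case both packings are feasible and contain all items of the bins in
$K$. The first leaves $A$ and $C$ in their original bins. The second leaves $B$
in its original bin, and in Case~2 also $D$. Profits are non-negative, so the
better packing has at least half of the original profit of $K$. We use that
packing for $K$.

The bins in $K$ have total load above $|K|/2$, so the remaining $m-|K|$ bins
have total load at most $(m-|K|)/2$. By induction their items can be repacked
feasibly in those bins with at least half of their profit. There are at most
$m$ steps, each taking polynomial time.
\end{proof}

\section{Discussion and Future Work}

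A footnote in~\cite{KSSS19} suggests that fewer than six guessed elements might
suffice for the ratio $\frac13$. Theorem~\ref{thm:reserved} confirms this with
two, which lowers the number of greedy runs from $O(|\Omega|^6)$ to
$O(|\Omega|^2)$.

Algorithm~\ref{alg:pairs} does need pairs. Let $m=2$ and let $f$ be additive,
with four elements of size $\frac12$ and value $1$, and one of size
$\frac1{10}$ and value $\frac3{10}$. The optimum is $4$, while every run started
from at most one element ends with value $\frac{13}{10}<\frac43$. It would be
interesting to know whether the methods of~\cite{J26} give the ratio $\frac13$
with fewer evaluations.

We have not changed the gap between the ratio $\frac16$ and the hardness bound
$\frac12$ of~\cite{CZ16}. Nor do we settle the question of~\cite{KSSS19} on
groups of size between $\frac m2$ and $\frac{2m}3$, since both
Lemma~\ref{lem:split} and the filling argument rely on the bound $\frac m2$.

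\appendix
\section{Appendix}

The following argument is due to Shmoys and Tardos~\cite{ST93}.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $x$ be optimal for $\LP(S)$. For each bin $j$, list the items of $S$ by
non-increasing size and give them consecutive intervals of lengths $x_{i,j}$,
starting at $0$. For $t=1,\dots,n$, let $z_{i,j,t}$ be the length of the part of
the interval of $i$ that lies in $[t-1,t]$. Thus $\sum_tz_{i,j,t}=x_{i,j}$.
Whenever $z_{i,j,t}>0$, join item $i$ to the \emph{slot} $(j,t)$ by an edge of
weight $p_{i,j}$.

The vector $z$ is a fractional matching of weight $\phi(S)$ in this bipartite
graph. By integrality of the bipartite matching polytope, a maximum weight
matching has weight at least $\phi(S)$. Compute one, and put each matched item
in the bin of its slot.

Suppose that $i$ is matched to $(j,t+1)$ with $t\ge1$. Then, for bin $j$, the
whole of $[t-1,t]$ is covered by intervals of items at least as large as $i$, so
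$s_i\le\sum_{a\in S}s_az_{a,j,t}$. Summing over $t$, the items of bin $j$ outside
slot $(j,1)$ have total size at most $\sum_{a\in S}s_ax_{a,j}\le1$. The
assignment is therefore almost feasible.

Finally, add the unmatched items of $S$ one at a time, each to a bin whose
current load is at most $1$. Such a bin exists because $s(S)\le m$. Each
addition keeps the assignment almost feasible and does not lower its profit.
\end{proof}

\end{document}
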